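# Exact Moment Thresholds and Learning-Rate Windows for Online Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline quantile regression is asymptotically normal once the covariates have two moments. The existing theory for its online counterpart, suffix-averaged stochastic subgradient descent (SSGD) with a constant learning rate, uses four. We determine what the online estimator actually needs. For any finite-variance design, a vanishing learning rate $\gamma_n$ can deliver the offline limit law under all regular error distributions if and only if $n\gamma_n/\log n\to\infty$ and $\sqrt n\,\mathbb E\min(|x|,\gamma_n|x|^3)\to0$. Such a rate exists if and only if $t^2\sqrt{\log t}\,\mathbb P(|x|>t)\to0$. In particular, there are finite-variance designs with Gaussian errors on which no tuning is $\sqrt n$-consistent. The proofs rest on a bias expansion that holds under two moments. It also gives the exact tail condition for Ruppert-Polyak averaging with decaying rates and the limiting coverage of parallel confidence intervals. Finally, clipping the covariate restores the offline limit on every finite-variance design exactly when it caps the steps at length $O(n^{-1/2})$.

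## 1 Introduction

When data arrive as a stream, a one-pass recursion can be far cheaper than refitting a model. The usual justification for the substitution is that, after averaging, the recursion has the same limit law as the full-sample estimator. It is therefore important to know whether this equivalence holds wherever the full-sample estimator works.

The question is especially relevant to quantile regression (Koenker and Bassett, 1978), which is often applied to incomes, firm sizes and financial losses. These variables have heavy tails, and they appear as covariates as well as responses. The offline estimator needs only finite-variance covariates (Niemiro, 1992).

For constant-learning-rate SSGD, Zhang et al. (2025) prove moment bounds under sub-exponential covariates. Wei et al. (2026) develop a distribution theory under a finite fourth moment. They show that full averaging can be biased at every constant learning rate. They also show that suffix averaging (Rakhlin et al., 2012) removes the problem for learning rates between $\log n/n$ and $n^{-1/2}$. This leads to our question: *does suffix averaging work on every design on which offline quantile regression works, and if not, on which designs and at which learning rates?*

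The answer comes from two competing requirements. Forgetting the initialization requires a learning rate $\gamma\gtrsim\log n/n$, so the iterates fluctuate at a scale of at least $\sqrt{\log n/n}$. On the other hand, an observation with $|x|\approx\gamma^{-1/2}$ sees its fitted value fluctuate by order one. Its score cannot be linearized, and it creates a bias that averaging does not remove. We compute this bias and find when the two requirements are compatible.

Several earlier results are close. The bias has order $\gamma$ in smooth problems (Dieuleveut et al., 2020) and can have order $\sqrt\gamma$ for nondifferentiable mean fields (Zhang et al., 2024). Li and Wu (2026) obtain the order-$\gamma$ expansion under finite-variance noise, assuming a dissipative $C^2$ drift. Our drift is bounded and need not be $C^2$. Polyak and Juditsky (1992) give sufficient conditions linking a decaying learning rate to the Hölder smoothness of the drift. Li (2024) constructs an objective on which tail averaging is suboptimal for all polynomial rates $n^{-a}$ with $a<1$. Those rates exclude $\log n/n$, where our threshold is decided. Blanchet et al. (2026) treat the different regime of infinite-variance gradients. We know of no earlier necessary and sufficient condition on the covariates for averaged SSGD to match offline quantile regression.

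*Contributions.* **(1)** Under two moments, we prove finite-sample bounds for SSGD (Section 2.2) and an expansion of the suffix average with an explicit bias, which can have fractional order (Sections 3.1–3.2). **(2)** We characterize the valid learning rates for every design and the designs that admit one (Section 3.3). We also settle the corresponding question for decaying rates (Section 3.4). **(3)** We derive the effect on parallel inference and find exactly how much clipping removes the obstruction (Section 4).

*Notation.* We write $|\cdot|$ for the Euclidean and operator norms, $x^{(j)}$ for a coordinate, $e_j$ for a standard basis vector, and $\mathbb E[X;\mathcal G]=\mathbb E[X\mathbf 1_{\mathcal G}]$. The relation $a_n\ll b_n$ means $a_n/b_n\to0$. The dimension $d$, the level $\tau\in(0,1)$ and the initialization $\beta_0$ are fixed. Positive constants $c,C$ may depend on the model and on $\beta_0$. They never depend on the sample size, the averaging window, the constant learning rate or the clipping level.

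## 2 Recursive Quantile Regression with Two Moments

This section sets up the recursion and localizes its iterates uniformly in time.

### 2.1 Model and Algorithm

Let $(y_k,x_k)$ be i.i.d. copies of $(y,x)$, where $y=x^\top\beta^*+\epsilon$. Given $x$, the error $\epsilon$ has distribution function $F_x$ and density $f_x$, with $F_x(0)=\tau$.

**Assumption 1 (Error law).** For some positive $r,L,\mu,M_f$ and almost every $x$, we have $f_x\le M_f$, $f_x(0)\ge\mu$, and $|f_x(t)-f_x(0)|\le L|t|$ for $|t|\le r$.

**Assumption 2 (Design).** $\mathbb E|x|^2<\infty$ and $\mathbb E[xx^\top]$ is positive definite.

Assumption 1 is that of Wei et al. (2026). Both assumptions hold throughout. An *error law* is a family $(F_x)$ satisfying the first, and a *design* is a law of $x$ satisfying the second. Put
$$A=\mathbb E[f_x(0)xx^\top],\quad S=\tau(1-\tau)\mathbb E[xx^\top],\quad V=A^{-1}SA^{-1},\quad \Gamma=\int_0^\infty e^{-At}Se^{-At}\,dt .$$
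Let $G\sim\mathcal N(0,\Gamma)$ be independent of the data. The $\sqrt n$-scaled error of the offline estimator converges to $\mathcal N(0,V)$. This follows from the CLT for convex M-estimators, which requires only a square-integrable subgradient and a positive definite Hessian at $\beta^*$ (Niemiro, 1992).

For a learning rate $\gamma>0$ and a clipping level $b\in[1,\infty]$, consider
$$\beta_k=\beta_{k-1}+\gamma\,\tilde x_k\big(\tau-\mathbf 1\{y_k<x_k^\top\beta_{k-1}\}\big),\qquad \tilde x=x\min(1,b/|x|).\tag{1}$$
Ordinary SSGD is the case $b=\infty$, which is meant whenever a statement does not mention $b$. The phrase "$b\to\infty$" includes this case.

### 2.2 Last-Iterate Convergence

Let $h(u)=\min(|u|^2,|u|)$.

**Theorem 1 (Localization).** *There are positive $\gamma_0,\lambda,C$, independent of $b$ and $\beta_0$, such that for all $n\ge0$ and $\gamma\le\gamma_0$,*
$$\mathbb E\,h(\beta_n-\beta^*)\le C\big\{(e^{|\beta_0-\beta^*|}-1)e^{-\lambda\gamma n}+\gamma\big\}.$$

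Theorem 1 of Wei et al. (2026) uses four moments, restricts $n$ in terms of $\gamma$, and excludes a truncation event. We avoid all three by comparing the excursions caused by large covariates with the workload of a queue.

**Corollary 1 (Quenched CLT).** *If $\gamma\to0$ and $n\gamma/\log(1/\gamma)\to\infty$, then $(\beta_n-\beta^*)/\sqrt\gamma\Rightarrow\mathcal N(0,\Gamma)$.*

## 3 Distribution Theory for Averaged SSGD

Two moments thus suffice for the last iterate. The average is more delicate, because a bias far below $\sqrt\gamma$ can exceed $n^{-1/2}$. We first identify this bias, then bound it from below, and finally derive the thresholds.

### 3.1 Expansion of the Suffix Average

For $1\le T\le n$, let $N=n-T+1$ and
$$\beta_n^{\rm SF}=\frac1N\sum_{k=T}^n\beta_k,\qquad \bar Z=\frac1N\sum_{k=T}^nZ_k,\qquad Z_k=x_k(\tau-\mathbf 1\{\epsilon_k<0\}).$$
Let $F^{\rm e}_x(t)=\frac12\{F_x(t)+F_x(-t)\}-\tau$. The bias and its envelope are
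$$B(\gamma)=\mathbb E\big[\tilde x\,F_x^{\rm e}(\sqrt\gamma\,x^\top G)\big],\qquad \Psi(\gamma)=\mathbb E\big[|\tilde x|\min(1,\gamma|x|^2)\big].$$
Since $|F_x^{\rm e}(t)|\le C\min(1,t^2)$, we have $|B|\le C\Psi$. We also use
$$\omega(\gamma)=\mathbb E\big[|x|^2\min(1,\sqrt\gamma|x|)\big]+\mathbb E\big[|x|^2;|x|>b\big],$$
which tends to zero as $\gamma\to0$ and $b\to\infty$.

**Theorem 2 (Expansion).** *Let $b\in[1,\infty]$ and $\gamma\le\gamma_0$, and suppose that*
$$\lambda\gamma T\ge\log(1/\gamma)\quad\text{or}\quad\beta_0=\beta^*.\tag{2}$$
*(i) We have*
$$\sqrt N\,\mathbb E\big|\beta_n^{\rm SF}-\beta^*-A^{-1}\bar Z\big|\le C\big\{\sqrt N\,\Psi(\gamma)+\omega(\gamma)^{1/2}+(N\gamma)^{-1/2}\big\}.$$
*(ii) If $\gamma\to0$, $N\gamma\to\infty$ and $b\to\infty$, then*
$$\mathbb E\big|\beta_n^{\rm SF}-\beta^*-A^{-1}\bar Z+A^{-1}B(\gamma)\big|=o\big(N^{-1/2}+\Psi(\gamma)\big).$$

For ordinary SSGD with three moments, the first two terms in (i) have orders $\sqrt N\gamma$ and $\gamma^{1/4}$. These terms also appear in the Gaussian coupling of Wei et al. (2026, Theorem 3).

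### 3.2 Size of the Bias

Put $\Psi_j(\gamma)=\mathbb E[|\tilde x^{(j)}|\min(1,\gamma|x|^2)]$, so that $\max_j\Psi_j\ge\Psi/d$. The envelope cannot be improved for any design.

**Proposition 1 (The envelope is attained).** *The following hold uniformly in $b$.*

*(i) For every design and every $j$, there is an error law $\mathcal E_j$ with $B^{(j)}(\gamma)\ge c\Psi_j(\gamma)$ for all small $\gamma$.*

*(ii) Suppose that $x$ has nonnegative coordinates, $\tau\ne1/2$, and $\epsilon$ is Gaussian and independent of $x$. Then $\operatorname{sign}(\frac12-\tau)\sum_jB^{(j)}(\gamma)\ge c\Psi(\gamma)$ for all $\gamma>0$.*

**Proposition 2 (Fractional bias).** *Let $\epsilon$ be independent of $x$. Let $x$ be regularly varying with index $p\in(2,3)$ and spectral probability measure $\varsigma$. Then, as $\gamma\to0$,*
$$\frac{B(\gamma)}{\gamma^{-1/2}\,\mathbb P(|x|>\gamma^{-1/2})}\to p\int_0^\infty\frac{F^{\rm e}(s)}{s^p}\,ds\int\theta\,\mathbb E|\theta^\top G|^{p-1}\,\varsigma(d\theta).$$

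For Pareto tails and a nonzero limit, the bias has order $\gamma^{(p-1)/2}$. Its coefficient is a fractional derivative of $F$ at zero, so it depends on the whole error distribution. The usual Richardson-Romberg combination does not remove it, since $2B(\gamma)-B(2\gamma)\sim(2-2^{(p-1)/2})B(\gamma)$.

### 3.3 The Learning-Rate Window and the Moment Threshold

A *tuning* is a deterministic sequence $(\gamma_n,T_n)$ with $\gamma_n\to0$ and $n/N\to w\in[1,\infty)$. We call $(\gamma_n)$ *valid* for a design if it belongs to a tuning such that
$$\sqrt n\,(\beta_n^{\rm SF}-\beta^*)\Rightarrow\mathcal N(0,wV)\tag{3}$$
for every error law and every $\beta^*$. The tuning may use full knowledge of the design.

**Theorem 3 (Exact window).** *A sequence $\gamma_n\to0$ is valid for a design if and only if*
$$\frac{n\gamma_n}{\log n}\to\infty\qquad\text{and}\qquad\sqrt n\;\mathbb E\min(|x|,\gamma_n|x|^3)\to0 .$$
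*In that case, $T_n=\lceil(n\log n/\gamma_n)^{1/2}\rceil$ gives (3) with $w=1$.*

Formula (15) in Appendix E gives the following examples.

| Design | Order of $\Psi(\gamma)$ | Valid learning rates |
|---|---|---|
| $\mathbb E\lvert x\rvert^3<\infty$ | $\gamma$ | $\log n/n\ll\gamma_n\ll n^{-1/2}$ |
| $\mathbb P(\lvert x\rvert>t)\asymp t^{-3}$ | $\gamma\log(1/\gamma)$ | $\log n/n\ll\gamma_n\ll n^{-1/2}/\log n$ |
| $\mathbb P(\lvert x\rvert>t)\asymp t^{-p}$, $2<p<3$ | $\gamma^{(p-1)/2}$ | $\log n/n\ll\gamma_n\ll n^{-1/(p-1)}$ |
| $\mathbb P(\lvert x\rvert>t)\asymp t^{-2}\log^{-q}t$, $q>1$ | $\sqrt\gamma\log^{-q}(1/\gamma)$ | $\log n/n\ll\gamma_n\ll(\log n)^{2q}/n$ |

The window can close while the variance is still finite.

**Theorem 4 (Exact moment threshold).**

*(i) A design admits a valid learning rate if and only if*
$$t^2\sqrt{\log t}\;\mathbb P(|x|>t)\to0\qquad(t\to\infty).\tag{4}$$

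*(ii) Condition (4) holds if $\mathbb E[|x|^2\sqrt{\log(2+|x|)}]<\infty$. Conversely, let $\psi\ge0$ satisfy $\psi(t)=o(\sqrt{\log t})$. Then there is a design with nonnegative coordinates and $\mathbb E[|x|^2\psi(|x|)]<\infty$ for which the left side of (4) is unbounded.*

*(iii) In the Gaussian model of Proposition 1(ii), suppose that the left side of (4) is unbounded. Then there are a two-point set $\Theta$ and sample sizes $n_i\to\infty$ such that, for every tuning and every $M>0$,*
$$\max_{\beta^*\in\Theta}\mathbb P\big(\sqrt{n_i}\,|\beta_{n_i}^{\rm SF}-\beta^*|>M\big)\to1 .$$

In (iii), the tuning may depend on both the design and the error law. It still fails, although the offline estimator is asymptotically normal.

**Remark 1 (Extent of the failure).** Designs that violate (4) have irregular tails. If $t^2\mathbb P(|x|>t)$ is eventually nonincreasing, finite variance forces it to be $o(1/\log t)$. Also, Theorem 2(i) gives an error $o(\sqrt{\log n/n})$ on every design when $T=\lceil n/2\rceil$ and $\gamma$ is a large multiple of $\log n/n$. For Pareto tails, the practical restriction is the narrower window in Theorem 3.

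### 3.4 Ruppert-Polyak Averaging with Decaying Rates

Now replace $\gamma$ at step $k$ by $\gamma_k=\gamma_1k^{-a}$, where $\gamma_1>0$ and $1/2<a<1$. Let $\beta_n^{\rm RP}=n^{-1}\sum_{k=1}^n\beta_k$. This is the scheme underlying the inference method of Lee et al. (2025).

**Theorem 5 (Exact threshold for decaying rates).** *For every design and error law,*
$$\beta_n^{\rm RP}-\beta^*=\frac1n\sum_{k=1}^nA^{-1}Z_k-A^{-1}\int_0^1B(\gamma_ns^{-a})\,ds+o_{\mathbb P}\big(n^{-1/2}+\Psi(\gamma_n)\big).$$
*Moreover, $\sqrt n(\beta_n^{\rm RP}-\beta^*)\Rightarrow\mathcal N(0,V)$ for every error law if and only if $t^{1+1/a}\,\mathbb P(|x|>t)\to0$.*

The sufficient conditions of Polyak and Juditsky (1992) correspond to having more than $1+1/a$ moments. Theorem 5 adds the boundary case and the converse. Thus an exponent $a$ close to $1/2$ requires almost three moments. Every fixed $a<1$ fails for some finite-variance Pareto design.

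## 4 Online Inference under Heavy Tails

### 4.1 Coverage of Parallel Confidence Intervals

The procedure of Zhu et al. (2024) and Wei et al. (2026) runs a fixed number $K\ge2$ of independent streams of length $n$. For $v\ne0$, it forms the level-$(1-\alpha)$ Student interval $\widehat{\rm CI}_v$ from the $K$ values of $v^\top\beta_n^{\rm SF}$. Put
$$\delta_n=\sqrt{KN}\,v^\top A^{-1}B(\gamma_n)\big/\sqrt{v^\top Vv},$$
and let $t_{K-1}(\delta)$ denote a noncentral Student variable.

**Corollary 2 (Limiting coverage).** *Consider a tuning that satisfies the conditions of Theorem 2(ii), with $\sqrt n\Psi(\gamma_n)=O(1+|\delta_n|)$. Then*
$$\mathbb P(v^\top\beta^*\in\widehat{\rm CI}_v)=\mathbb P\big(|t_{K-1}(\delta_n)|\le t_{1-\alpha/2,K-1}\big)+o(1).$$

For example, take one positive Pareto covariate of index $5/2$, Gaussian errors, $\tau\neq1/2$ and $\gamma_n=n^{-3/5}$. Then $|\delta_n|\asymp n^{1/20}$, and the coverage tends to zero.

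### 4.2 Clipping Restores the Offline Limit

Wei et al. (2026) truncate the covariate as a proof device. It can also be used in the algorithm itself. Like the classical Mallows weights (de Jongh et al., 1988), it leaves the target unchanged.

**Theorem 6 (Exact clipping level).** *Let $\gamma_n\to0$, $n\gamma_n/\log n\to\infty$ and $b_n\to\infty$, and choose $T_n$ as in Theorem 3. Then (3) holds with $w=1$ for every design, every error law and every $\beta^*$ if and only if $\gamma_nb_n=O(n^{-1/2})$.*

Thus $b_n=1/(\sqrt n\gamma_n)$ recovers the whole window $\log n/n\ll\gamma_n\ll n^{-1/2}$ under two moments, without knowledge of the tails. The parallel intervals then have asymptotically exact coverage.

## Appendix A. Regularity Lemma

Let $(\mathcal F_k)$ be the filtration of the data. Put $\Delta_k=\beta_k-\beta^*$, $\lambda^*=M_f|\mathbb E[xx^\top]|$ and
$$g_k=\tilde x_k(\mathbf 1\{\epsilon_k<x_k^\top\Delta_{k-1}\}-\tau),\qquad m(u)=\mathbb E[\tilde x\{F_x(x^\top u)-\tau\}].$$
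Then $|g_k|\le|x_k|$, and $D_k=m(\Delta_{k-1})-g_k-Z_k$ is a martingale difference. We linearize only the covariates of size at most $\gamma^{-1/2}$:
$$A_\gamma=\mathbb E[f_x(0)\tilde xx^\top;\gamma|x|^2\le1],\qquad R_\gamma(u)=m(u)-A_\gamma u .$$
If step $k$ uses the learning rate $\gamma_k$, then for any $\gamma>0$,
$$\Delta_k=\Delta_{k-1}-\gamma_kg_k=(I-\gamma_kA_\gamma)\Delta_{k-1}+\gamma_k\{Z_k+D_k-R_\gamma(\Delta_{k-1})\}.\tag{5}$$
Finally, let $U_\gamma(u)=1+h(u)/\gamma$.

**Lemma 1.** *There are $c_1>0$ and $\gamma_0\in(0,1]$ such that, uniformly in $b$ and $\gamma\le\gamma_0$:*

*(a) $m(u)-m(v)=Q_{u,v}(u-v)$ for a symmetric matrix $0\preceq Q_{u,v}\preceq\lambda^*I$, and $u^\top m(u)\ge c_1h(u)$.*

*(b) $cI\preceq A_\gamma\preceq\lambda^*I$, $\;|A_\gamma-A|\le C\omega(\gamma)$, and $c\gamma\le\Psi_j(\gamma)\le\Psi(\gamma)\le\sqrt\gamma\,\omega(\gamma)$.*

*(c) $|u|\le\sqrt\gamma\,U_\gamma(u)$, $\;|R_\gamma(u)|\le C\Psi(\gamma)U_\gamma(u)$, and*
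$$\mathbb E[|D_k|^2\mid\mathcal F_{k-1}]\le\mathbb E[|g_k+Z_k|^2\mid\mathcal F_{k-1}]\le C\omega(\gamma)U_\gamma(\Delta_{k-1}).$$

*Proof.* (a) Difference quotients of $F_x$ lie in $[0,M_f]$, and $0\preceq\tilde xx^\top\preceq xx^\top$. This gives the first claim. Choose $K_0\ge1$ with $\mathbb E[xx^\top;|x|\le K_0]\succ0$, and let $\gamma_0\le K_0^{-2}$. On $\{|x|\le K_0\}$ we have $\tilde xx^\top\succeq xx^\top/K_0$. Since $f_x\ge\mu/2$ on a fixed neighborhood of zero, $u^\top m(u)\ge c|u|^2$ for small $|u|$. For a unit vector $\theta$, the function $s\mapsto\theta^\top m(s\theta)$ is nondecreasing. It is therefore at least $c_1\min(s,1)$ for $s\ge0$.

(b) The eigenvalue bounds follow from the same choice of $K_0$. The integrands of $A_\gamma$ and $A$ agree unless $\gamma|x|^2>1$ or $|x|>b$, so $|A_\gamma-A|\le M_f\omega(\gamma)$. For the last claim, use $b\ge1$ and
$$\gamma\min(1,|x|^2)\le\min(1,\gamma|x|^2)\le\sqrt\gamma|x|\min(1,\sqrt\gamma|x|).$$

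(c) The first bound follows by considering $|u|\le1$ and $|u|>1$ separately. Let $\ell_x(t)=F_x(t)-\tau-f_x(0)t$. Assumption 1 gives $|f_x(t)-f_x(0)|\le\max(L,M_f/r)|t|$ for all $t$. Hence
$$|\ell_x(t)-\ell_x(s)|\le C|t-s|(|t|+|s|).\tag{6}$$
Moreover,
$$R_\gamma(u)=\mathbb E[\tilde x\,\ell_x(x^\top u);\gamma|x|^2\le1]+\mathbb E[\tilde x(\mathbf 1\{\epsilon<x^\top u\}-\tau);\gamma|x|^2>1].\tag{7}$$
Thus $|R_\gamma(u)|\le C\Psi(\gamma)(1+|u|^2/\gamma)$, which suffices for $|u|\le1$. For $|u|>1$, parts (a) and (b) give $|R_\gamma(u)|\le2\lambda^*|u|\le C\Psi(\gamma)h(u)/\gamma$.

For the last bound, write
$$g_k+Z_k=\tilde x_k(\mathbf 1\{\epsilon_k<x_k^\top\Delta_{k-1}\}-\mathbf 1\{\epsilon_k<0\})+(x_k-\tilde x_k)(\tau-\mathbf 1\{\epsilon_k<0\}).$$
Given $\Delta_{k-1}=u$, its second moment is at most
$$2\mathbb E[|x|^2\min(1,M_f|x||u|)]+2\mathbb E[|x|^2;|x|>b]\le C\omega(\gamma)(1+|u|/\sqrt\gamma).$$
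Finally, $-D_k$ is the conditionally centered version of $g_k+Z_k$. ∎

By (b) and (c), as $\gamma\to0$ and $b\to\infty$,
$$m(\sqrt\gamma z)/\sqrt\gamma\to Az\quad\text{locally uniformly in }z.\tag{8}$$

## Appendix B. Proof of Theorem 1

Put $\lambda=c_1/4$. Decrease $\gamma_0$ so that $\gamma_0\mathbb E|x|^2\le c_1$ and $\gamma_0(\mathbb E|x|+2\lambda)\le1$.

**Step 1: comparison with a queue.** Let $Y_k=(|\Delta_k|-2)_+$ and
$$\eta_k=\begin{cases}(|\Delta_k|-|\Delta_{k-1}|)/\gamma,&|\Delta_{k-1}|\ge1,\\ |x_k|-\mathbb E|x|-2\lambda,&|\Delta_{k-1}|<1.\end{cases}$$
We claim that
$$Y_k\le(Y_{k-1}+\gamma\eta_k)_+,\qquad\mathbb E[\eta_k\mid\mathcal F_{k-1}]\le-2\lambda .$$
In the first case, the pathwise bound is immediate. The drift bound follows from Lemma 1(a) and $|u-\gamma g|\le|u|-\gamma u^\top g/|u|+\gamma^2|g|^2/(2|u|)$. In the second case, the drift is exactly $-2\lambda$, and $Y_k\le(\gamma|x_k|-1)_+\le(\gamma\eta_k)_+$.

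We now use convex ordering, as in Stoyan (1983). Condition on $\mathcal F_{k-1}$, and compute $\eta_k'$ from an independent copy of the $k$-th observation. Then $\eta_k-\eta_k'$ is symmetric and bounded in modulus by $|x_k|+|x_k'|$. Let $\zeta$ be $|x_k|+|x_k'|$ multiplied by an independent fair sign. For a nondecreasing convex Lipschitz function $\phi$, we have, conditionally,
$$\mathbb E\phi(\eta_k)\le\mathbb E\phi(\eta_k-\eta_k'-2\lambda)\le\mathbb E\phi(\zeta-2\lambda).$$
The first inequality uses Jensen's inequality and the drift bound. The second holds because $s\mapsto\phi(s-2\lambda)+\phi(-s-2\lambda)$ is nondecreasing on $[0,\infty)$.

The operator $\mathcal T\phi(y)=\mathbb E\phi((y+\gamma(\zeta-2\lambda))_+)$ preserves this class of functions. Induction therefore gives $\mathbb E\phi(Y_n)\le\mathcal T^n\phi(Y_0)$. Let $(\Sigma_j)_{j\ge0}$ be a random walk from zero with increments distributed as $\zeta-2\lambda$. Unrolling the queue recursion gives
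$$\mathcal T^n\phi(Y_0)=\mathbb E\phi\Big(\max\big\{Y_0+\gamma\Sigma_n,\ \gamma\max_{0\le j<n}\Sigma_j\big\}\Big)\le\mathbb E\phi\big((Y_0-\lambda\gamma n)_++\gamma\Xi\big),$$
where $\Xi=\sup_{j\ge0}(\Sigma_j+\lambda j)$. By Kingman (1962), a random walk with drift $-\lambda$ and increment variance $s^2$ has expected supremum at most $s^2/(2\lambda)$. Thus $\mathbb E\Xi<\infty$, and the law of $\Xi$ does not depend on $\gamma$ or $b$. Taking $\phi(y)=y$ and $\phi(y)=(y-1)_+$ yields
$$\mathbb EY_n\le(Y_0-\lambda\gamma n)_++C\gamma,\qquad\sup_{n:\,\lambda\gamma n\ge Y_0}\mathbb E(|\Delta_n|-3)_+\le\gamma\,\mathbb E(\Xi-\gamma^{-1})_+=o(\gamma).\tag{9}$$

**Step 2: contraction.** Let $H(u)=|u|^2/2$ for $|u|\le1$ and $H(u)=|u|-1/2$ otherwise. Then $h/2\le H\le h$, and $\nabla H(u)=u/\max(1,|u|)$ is 1-Lipschitz. With $q(u)=\nabla H(u)^\top m(u)$, we obtain
$$\mathbb EH(\Delta_{k+1})\le\mathbb EH(\Delta_k)-\gamma\,\mathbb Eq(\Delta_k)+\tfrac12\gamma^2\,\mathbb E|g_{k+1}|^2.\tag{10}$$
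By Lemma 1(a), $q(u)\ge c_1\min(|u|^2,1)\ge2\lambda\{H(u)-(|u|-2)_+\}$. Let $\kappa_0=e^{|\Delta_0|}-1$. Then $H(\Delta_0)\le\kappa_0$ and $(Y_0-s)_+\le\kappa_0e^{-s}$ for $s\ge0$. Hence (9) and (10) give
$$\mathbb EH(\Delta_{k+1})\le(1-2\lambda\gamma)\mathbb EH(\Delta_k)+2\lambda\gamma\kappa_0e^{-\lambda\gamma k}+C\gamma^2 .$$
Iterating this inequality proves the theorem. ∎

## Appendix C. Proof of the Expansion

### C.1 Local Gaussian approximation

**Lemma 2.** *Consider a sequence of runs and integers $l\ge J$, with $\gamma\to0$, $b\to\infty$, $J\gamma\to\infty$ and $\max_{l-J<j\le l}|\gamma_j/\gamma-1|\to0$. Let $\sigma\le\infty$ be a stopping time with $\mathbb E[h(\Delta_j);\sigma>j]\le C\gamma$ for $l-J\le j\le l$. Then there is a function $W_l$ of observations $l-J+1,\dots,l$ such that*
$$\mathbb E[|\Delta_l-W_l|;\sigma>l]=o(\sqrt\gamma),\qquad W_l/\sqrt\gamma\Rightarrow G .$$

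*Proof.* Let $P_j=\prod_{i=j+1}^l(I-\gamma_iA_\gamma)$, so that eventually $|P_j|\le e^{-c\gamma(l-j)}$. Set $W_l=\sum_{j=l-J+1}^l\gamma_jP_jZ_j$. By (5), on $\{\sigma>l\}$,
$$\Delta_l-W_l=P_{l-J}\Delta_{l-J}+\sum_{j=l-J+1}^l\gamma_jP_j\{D_j-R_\gamma(\Delta_{j-1})\}\mathbf 1\{\sigma>j-1\}.$$
Lemma 1 and orthogonality of the martingale differences give
$$\mathbb E[|\Delta_l-W_l|;\sigma>l]\le C\big\{\sqrt\gamma e^{-c\gamma J}+\sqrt{\gamma\omega(\gamma)}+\Psi(\gamma)\big\}=o(\sqrt\gamma).$$
The covariance of $W_l/\sqrt\gamma$ is $\sum_j(\gamma_j^2/\gamma)P_jSP_j$. This is the integral of a step function that tends pointwise to $e^{-At}Se^{-At}$ and is dominated by $Ce^{-ct}$. It therefore tends to $\Gamma$. The coefficients $\gamma_jP_j/\sqrt\gamma$ are uniformly $O(\sqrt\gamma)$, and the sum of their squared norms is bounded. Since the $Z_j$ are i.i.d. and square integrable, Lindeberg's theorem applies. ∎

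Corollary 1 follows from Theorem 1 and Lemma 2 with $l=n$, $J=\lfloor n/2\rfloor$ and $\sigma=\infty$.

### C.2 Averaging the nonlinear remainder

The normalized remainder $R_\gamma(\sqrt\gamma z)/\Psi(\gamma)$ need not converge or be equicontinuous, and it can grow quadratically. The next lemma handles these difficulties. It obtains uniform integrability by matching energies, a device used for invariant laws by Li and Wu (2026).

**Lemma 3.** *Let $\gamma\to0$ and $b\to\infty$. Let random probability measures $\mu_n$ converge weakly in probability to a nonrandom, absolutely continuous $\nu$ with finite second moment. Let functions $p_n(z)\ge c\,h(\sqrt\gamma z)/\gamma$ converge locally uniformly to $p(z)=z^\top Az$. Suppose that an event $\mathcal G$ satisfies $\limsup\mathbb E[\int p_n\,d\mu_n;\mathcal G]\le\int p\,d\nu$. Then, with $C$ independent of $\mathcal G$,*
$$\limsup\frac1{\Psi(\gamma)}\mathbb E\Big[\Big|\int R_\gamma(\sqrt\gamma z)\,(\mu_n-\nu)(dz)\Big|;\mathcal G\Big]\le C\,\mathbb P(\mathcal G^c)\int p\,d\nu .$$

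*Proof.* Write $R_\gamma(\sqrt\gamma z)/\Psi(\gamma)=r_{n,1}(z)+r_{n,2}(z)$ according to the two terms of (7).

We have $|r_{n,2}|\le1$. By Fubini's theorem, $|\int r_{n,2}\,d(\mu_n-\nu)|$ is at most the supremum of $|\mu_n(E)-\nu(E)|$ over half-spaces $E$. Weak convergence to an absolutely continuous law is uniform over convex Borel sets (Ranga Rao, 1962). Passing to almost surely convergent subsequences shows that this integral tends to zero in probability. Being bounded, it also tends to zero in $L^1$.

By (6), $r_{n,1}(0)=0$ and $|r_{n,1}(z)-r_{n,1}(z')|\le C|z-z'|(|z|+|z'|)$. By Lemma 1(c), also $|r_{n,1}|\le C(1+p_n)$. Let $\chi_M(z)=\min\{1,(M+1-|z|)_+\}$. For fixed $M$, the functions $r_{n,1}\chi_M$ are uniformly bounded and uniformly Lipschitz. Thus $\int r_{n,1}\chi_M\,d(\mu_n-\nu)\to0$ in $L^1$.

It remains to bound the tails. As $M\to\infty$, both $\sup_n\int|r_{n,1}|(1-\chi_M)\,d\nu$ and $\lim_n\mathbb E\int(1-\chi_M)\,d\mu_n$ vanish. Finally, the energy hypothesis gives
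$$\limsup_n\mathbb E\Big[\int p_n(1-\chi_M)\,d\mu_n;\mathcal G\Big]\le\int p\,d\nu-\mathbb P(\mathcal G)\int p\chi_M\,d\nu .$$
The right side tends to $\mathbb P(\mathcal G^c)\int p\,d\nu$. ∎

### C.3 Proof of Theorem 2

(i) By Theorem 1 and (2), $\sup_{k\ge T}\mathbb EU_\gamma(\Delta_k)\le C$. Put $\bar\Delta=\beta_n^{\rm SF}-\beta^*$ and $\bar R=N^{-1}\sum_{k=T}^nR_\gamma(\Delta_k)$. Summing (5) from $T+1$ to $n+1$ gives
$$A_\gamma\bar\Delta-\bar Z+\bar R=\frac1N\sum_{k=T+1}^{n+1}D_k+\frac{\Delta_T-\Delta_{n+1}}{N\gamma}+\frac{Z_{n+1}-Z_T}N .$$
Lemma 1 therefore yields
$$\mathbb E|A_\gamma\bar\Delta-\bar Z+\bar R|\le CN^{-1/2}\{\omega(\gamma)^{1/2}+(N\gamma)^{-1/2}\}.\tag{11}$$
We also have $\mathbb E|\bar R|\le C\Psi(\gamma)$, $\mathbb E|\bar Z|\le CN^{-1/2}$ and $|A_\gamma^{-1}-A^{-1}|\le C\omega(\gamma)$. Since $\omega$ is bounded, this proves (i).

(ii) By these bounds, it suffices to prove $\mathbb E|\bar R-B(\gamma)|=o(\Psi(\gamma))$. Symmetry of $G$ gives $\mathbb ER_\gamma(\sqrt\gamma G)=B(\gamma)$. We apply Lemma 3 with $\mathcal G$ the whole space, $\nu$ the law of $G$, and $\mu_n$ the empirical measure of $\{\Delta_k/\sqrt\gamma\}_{k=T}^n$.

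To check weak convergence, let $J=\lceil\sqrt{N/\gamma}\rceil$. Then $J\gamma\to\infty$ and $J/N\to0$. Lemma 2 applies with $\sigma=\infty$ to every sequence $l\in[T+J,n]$, and hence uniformly over this range. For a bounded Lipschitz $\phi$, it follows that
$$\int\phi\,d\mu_n=\frac1N\sum_{l=T+J}^n\phi(W_l/\sqrt\gamma)+o_{\mathbb P}(1).$$
The last average has mean $\mathbb E\phi(G)+o(1)$. Its variance is $O(J/N)$ because its terms are $J$-dependent. Thus $\mu_n\Rightarrow\nu$ in probability.

To check the energy hypothesis, take
$$p_n(z)=\gamma^{-1}\{q(\sqrt\gamma z)+(\sqrt\gamma|z|-3)_+\}.$$
Then $p_n(z)\ge c\,h(\sqrt\gamma z)/\gamma$, and $p_n\to p$ locally uniformly by (8). Summing (10), and using (9) and Lemma 1(c), gives
$$\mathbb E\int p_n\,d\mu_n\le\frac{\mathbb EH(\Delta_T)}{N\gamma^2}+\frac1{2N}\sum_{k=T}^n\mathbb E|g_{k+1}|^2+o(1)=\tfrac12\operatorname{tr}S+o(1).$$
Since $A\Gamma+\Gamma A=S$, we have $\int p\,d\nu=\operatorname{tr}(A\Gamma)=\frac12\operatorname{tr}S$. Lemma 3 completes the proof. ∎

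## Appendix D. Proofs of Propositions 1 and 2

**Proposition 1.** Since $\Gamma\succ0$, for every fixed $x$ and every $\gamma>0$,
$$\mathbb E_G\min\{1,\gamma(x^\top G)^2\}\ge c\min(1,\gamma|x|^2).\tag{12}$$

(i) Let $s=\operatorname{sign}(x^{(j)})$ and $c_\tau=\min(\tau,1-\tau)/2$. Define $\mathcal E_j$ as follows:

- on $[-1,1]$, set $f_x(t)=c_\tau(1+st)$;
- spread mass $\tau-c_\tau(1-s/2)$ uniformly on $[-|x|-2,-|x|-1)$;
- spread mass $1-\tau-c_\tau(1+s/2)$ uniformly on $(|x|+1,|x|+2]$.

Then $F_x(0)=\tau$, and Assumption 1 holds with $r=M_f=1$ and $L=\mu=c_\tau$. For $|t|\le|x|+1$, we have $F_x^{\rm e}(t)=\frac12c_\tau s\min(1,t^2)$. This formula applies to $t=\sqrt\gamma x^\top G$ whenever $\gamma|G|^2\le1$. By (12),
$$B^{(j)}(\gamma)\ge c\Psi_j(\gamma)-2\,\mathbb E|x|\,\mathbb P(\gamma|G|^2>1).$$
The last term is $o(\gamma)$, whereas $\Psi_j(\gamma)\ge c\gamma$.

(ii) After rescaling $t$, we have $F(t)=\Phi(z+t)$, where $\Phi$ is the standard normal distribution function and $z=\Phi^{-1}(\tau)\ne0$. Then
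$$(F^{\rm e})'(t)=-(2\pi)^{-1/2}e^{-(z^2+t^2)/2}\sinh(zt).$$
Hence $\operatorname{sign}(\frac12-\tau)F^{\rm e}(t)\ge c\min(1,t^2)$. Now use (12) and $\sum_j\tilde x^{(j)}\ge|\tilde x|$. ∎

**Proposition 2.** Put $t=\gamma^{-1/2}$ and $\phi(z)=z\,\mathbb EF^{\rm e}(z^\top G)$. Then $B(\gamma)=t\,\mathbb E\phi(x/t)$. The function $\phi$ is continuous and satisfies $|\phi(z)|\le C\min(|z|,|z|^3)$.

Regular variation means that $\mathbb P(x/t\in\cdot)/\mathbb P(|x|>t)$ converges away from zero to $ps^{-p-1}ds\,\varsigma(d\theta)$ in polar coordinates. By Karamata's theorem, the regions $|x|\le\delta t$ and $|x|>t/\delta$ contribute at most $C(\delta^{3-p}+\delta^{p-1})$ in the limit. Letting $\delta\downarrow0$ gives
$$\frac{\mathbb E\phi(x/t)}{\mathbb P(|x|>t)}\to p\int\theta\;\mathbb E\int_0^\infty F^{\rm e}(s|\theta^\top G|)s^{-p}\,ds\;\varsigma(d\theta).$$
A change of variables in $s$ gives the stated limit. ∎

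## Appendix E. Proofs of Theorems 3 and 4

**Lemma 4 (Slow learning rates).** *Let $b=\infty$. There is $\delta>0$ with the following property. If $|\Delta_0|=\delta$, then $\sqrt n|\beta_n^{\rm SF}-\beta^*|\to\infty$ in probability along any sequence with $n\to\infty$ and $n\gamma\le\log n/(8\lambda^*)$, whatever the choice of $T$.*

*Proof.* Let $\kappa$ be the smallest eigenvalue of $A$. By (8), we can choose $\delta$ so that $|m(u)-Au|\le\kappa|u|/4$ for $|u|\le\delta$. We may assume $\gamma\lambda^*\le1/2$. Define $u_0=\Delta_0$ and $u_{k+1}=u_k-\gamma m(u_k)$.

By Lemma 1(a), the map $u\mapsto u-\gamma m(u)$ is nonexpansive. Hence $\mathbb E|\Delta_k-u_k|^2\le k\gamma^2\mathbb E|x|^2$. With $\bar u=N^{-1}\sum_{k=T}^nu_k$, this gives
$$\mathbb E|\bar\Delta-\bar u|\le Cn^{-1/2}\log n.$$
Lemma 1(a) also gives $|u_k|\ge(1-\gamma\lambda^*)^n\delta\ge\delta n^{-1/4}$ for $k\le n$.

We must exclude cancellation in $\bar u$. The choice of $\delta$ implies $|u_{k+1}|\le(1-3\kappa\gamma/4)|u_k|$. Therefore
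$$\Big|\sum_{k=T}^nm(u_k)\Big|=\frac{|u_T-u_{n+1}|}\gamma\ge\frac{|u_T|-|u_{n+1}|}\gamma\ge\frac{3\kappa}4\sum_{k=T}^n|u_k| .$$
It follows that $|A\bar u|\ge\frac\kappa{2N}\sum_{k=T}^n|u_k|\ge\frac12\kappa\delta n^{-1/4}$, which proves the lemma. ∎

We will use the following observation several times. Suppose that
$$X_n=\xi_n+\theta_n+o_{\mathbb P}(1+|\theta_n|),\qquad \xi_n\Rightarrow\mathcal N(0,\Sigma),\qquad\liminf|\theta_n|>0,\tag{13}$$
where $\theta_n$ is nonrandom. Then $X_n$ does not converge to $\mathcal N(0,\Sigma)$. Indeed, along a subsequence, either $|X_n|\to\infty$ in probability or $X_n$ has a Gaussian limit with nonzero mean.

**Proof of Theorem 3.** The second condition says that $\sqrt n\Psi(\gamma_n)\to0$. If both conditions hold, the stated $T_n$ satisfies $T_n=o(n)$ and $\gamma_nT_n/\log n\to\infty$. Thus (2) eventually holds for each error law. Theorem 2(i) and the CLT for $\bar Z$ give (3).

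Conversely, let $(\gamma_n)$ be valid. Suppose that $n\gamma_n\le M\log n$ along a subsequence. Take independent Gaussian errors with variance so large that $8\lambda^*M\le1$. Lemma 4 then contradicts (3) for a suitable $\beta^*$. Hence $n\gamma_n/\log n\to\infty$.

Next suppose that $\sqrt n\Psi(\gamma_n)$ stays away from zero along a subsequence. Along a further subsequence, $\Psi_j(\gamma_n)\ge\Psi(\gamma_n)/d$ for a fixed $j$. Take the error law $\mathcal E_j$ and $\beta^*=\beta_0$. Then (2) holds for any $T_n$, and $|B(\gamma_n)|\ge c\Psi(\gamma_n)$. Theorem 2(ii) gives (13) for $X_n=\sqrt n\bar\Delta$, with $\theta_n=-\sqrt nA^{-1}B(\gamma_n)$. This contradicts (3). ∎

**Proof of Theorem 4.** The definition of $\Psi$ gives
$$\min(1,s)\Psi(\gamma)\le\Psi(s\gamma)\le\max(1,s)\Psi(\gamma),\tag{14}$$
and integration by parts gives
$$\Psi(t^{-2})=\frac3{t^2}\int_0^ts^2\,\mathbb P(|x|>s)\,ds+\int_t^\infty\mathbb P(|x|>s)\,ds\ \ge\ t\,\mathbb P(|x|>t).\tag{15}$$

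(i) Let $\varepsilon_n=\sqrt n\Psi(\log n/n)$. If a valid rate exists, then $\varepsilon_n\to0$ by Theorem 3 and (14). Conversely, if $\varepsilon_n\to0$, then $\gamma_n=\min(\varepsilon_n^{-1/2},\log n)\log n/n$ is valid.

It remains to show that $\varepsilon_n\to0$ is equivalent to (4). Put $t_n=\sqrt{n/\log n}$. Then $\varepsilon_n\asymp t_n\sqrt{\log t_n}\,\Psi(t_n^{-2})$ and $t_{n+1}/t_n\to1$. Under (4), both terms in (15) are $o(1/(t\sqrt{\log t}))$, so $\varepsilon_n\to0$. In the other direction, (15) gives
$$t^2\sqrt{\log t}\;\mathbb P(|x|>t)\le C\varepsilon_n\qquad\text{for }t_n\le t\le t_{n+1}.\tag{16}$$

(ii) The left side of (4) is at most $\mathbb E[|x|^2\sqrt{\log(2+|x|)};|x|>t]$, which proves the first claim. For the second, choose increasing $s_i\ge3$, $i\ge1$, with $1+\psi(s_i)\le4^{-i}\sqrt{\log s_i}$. Put mass $\pi_i=2^is_i^{-2}(\log s_i)^{-1/2}$ at $s_ie_1$. Then $\sum_i\pi_is_i^2(1+\psi(s_i))\le1$, so $\sum_i\pi_i\le1/9$. Divide the remaining mass equally among $e_1,\dots,e_d$. This is a design with the required moment, and $s_i^2\sqrt{\log s_i}\,\mathbb P(|x|\ge s_i)\ge2^i$.

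(iii) By (16), we can choose $n_i$ with $\varepsilon_{n_i}\to\infty$. Let $\Theta=\{\beta_0,\beta_0+\delta e_1\}$, with $\delta$ from Lemma 4. Given a tuning, split $(n_i)$ into two parts.

On the part where $n\gamma_n\le\log n/(8\lambda^*)$, apply Lemma 4 at $\beta^*=\beta_0+\delta e_1$. On the other part, $N\gamma_n\to\infty$, and (14) gives $\sqrt n\Psi(\gamma_n)\ge c\varepsilon_n\to\infty$. At $\beta^*=\beta_0$, Theorem 2(ii) and Proposition 1(ii) then give $|\bar\Delta|\ge c\Psi(\gamma_n)$ with probability tending to one. ∎

## Appendix F. Proof of Theorem 5

**Step 1: localization.** The process $|\Delta_k|^2+\mathbb E|x|^2\sum_{j>k}\gamma_j^2$ is a nonnegative supermartingale. For $\rho\ge1$, let $\sigma=\inf\{k:|\Delta_k|>\rho\}$ and $\mathcal G=\{\sigma=\infty\}$. The maximal inequality gives $\mathbb P(\mathcal G^c)\le C/\rho^2$. Put $v_k=\mathbb E[|\Delta_k|^2;\sigma>k]$. Then
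$$v_{k+1}\le v_k-2\gamma_{k+1}\mathbb E[\Delta_k^\top m(\Delta_k);\sigma>k]+\gamma_{k+1}^2\mathbb E[|g_{k+1}|^2;\sigma>k].\tag{17}$$
In particular, $v_{k+1}\le(1-2c_1\gamma_{k+1}/\rho)v_k+C\gamma_{k+1}^2$. Since $\gamma_k-\gamma_{k+1}=o(\gamma_{k+1}^2)$, induction gives $v_k\le C_\rho\gamma_k$. Lemma 1(c), applied with $\gamma=\gamma_k$, now yields
$$\mathbb E[|D_{k+1}|^2;\sigma>k]\to0,\qquad\limsup_k\mathbb E[|g_{k+1}|^2;\sigma>k]\le\operatorname{tr}S.\tag{18}$$

**Step 2: linear terms.** Let $\bar R=n^{-1}\sum_{k=1}^nR_{\gamma_n}(\Delta_k)$. By (5),
$$A_{\gamma_n}(\beta_n^{\rm RP}-\beta^*)+\bar R=\frac1n\sum_{k=1}^n\Big(Z_{k+1}+D_{k+1}+\frac{\Delta_k-\Delta_{k+1}}{\gamma_{k+1}}\Big).$$
On $\mathcal G$, summation by parts and $v_k\le C_\rho\gamma_k$ bound the expected norm of the last average by $C_\rho n^{a/2-1}=o(n^{-1/2})$. By (18), the average of the $D_{k+1}$ is also $o_{\mathbb P}(n^{-1/2})$ on $\mathcal G$. Since $\rho$ is arbitrary, the right side equals $n^{-1}\sum_{k=1}^nZ_k+o_{\mathbb P}(n^{-1/2})$.

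**Step 3: the remainder.** Let $\mu_n$ be the empirical measure of $\{\Delta_k/\sqrt{\gamma_n}\}_{k=1}^n$. Let $\nu$ be the law of $\xi^{-a/2}G$, where $\xi$ is uniform on $(0,1)$ and independent of $G$.

Fix $\delta>0$. For $l\in[\delta n,n]$, Lemma 2 applies with $\gamma=\gamma_l$ and $J=\lceil\sqrt{n/\gamma_n}\rceil=o(n)$. For bounded Lipschitz $\phi$, it gives
$$\mathbb E\phi(W_l/\sqrt{\gamma_n})-\mathbb E\phi((l/n)^{-a/2}G)\to0$$
uniformly in $l$. The $J$-dependence argument of Appendix C.3 applies on $\mathcal G$. Letting $\delta\downarrow0$ and $\rho\uparrow\infty$ shows that $\mu_n\Rightarrow\nu$ in probability.

Take $p_n(z)=z^\top m(\sqrt{\gamma_n}z)/\sqrt{\gamma_n}$. By Lemma 1(a) and (8), it has the lower bound and the limit required in Lemma 3. Divide (17) by $2\gamma_{k+1}$ and sum. Summation by parts gives $\sum_{k=1}^n(v_k-v_{k+1})/\gamma_{k+1}\le C_\rho\log n=o(n\gamma_n)$. Together with (18), this yields
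$$\limsup_n\mathbb E\Big[\int p_n\,d\mu_n;\mathcal G\Big]\le\frac{\operatorname{tr}S}2\lim_n\frac{\sum_{k=1}^n\gamma_{k+1}}{n\gamma_n}=\frac{\operatorname{tr}S}{2(1-a)}=\int p\,d\nu .$$
Apply Lemma 3 and let $\rho\uparrow\infty$. We obtain $\bar R=\bar B_n+o_{\mathbb P}(\Psi(\gamma_n))$, where $\bar B_n=\int_0^1B(\gamma_ns^{-a})\,ds$. By (14), $|\bar B_n|\le C\Psi(\gamma_n)$. Since $A_{\gamma_n}\to A$, the expansion follows.

**Step 4: the threshold.** The expansion gives the CLT if $\sqrt n\Psi(\gamma_n)\to0$. Otherwise, choose a subsequence and an index $j$ as in the proof of Theorem 3, and take the error law $\mathcal E_j$. Proposition 1(i) applies to $\gamma_ns^{-a}$ outside a set of $s$ of measure $O(1/n)$, and $B$ is bounded. Hence
$$\bar B_n^{(j)}\ge c\Psi_j(\gamma_n)-C/n\ge c'\Psi(\gamma_n)$$
along the subsequence. The CLT then fails by (13).

Finally, put $t=\gamma_n^{-1/2}$, so that $\sqrt n\asymp t^{1/a}$. Since $2<1+1/a<3$, formula (15) shows that $\sqrt n\Psi(\gamma_n)\to0$ if and only if $t^{1+1/a}\mathbb P(|x|>t)\to0$. ∎

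## Appendix G. Proofs for Section 4

**Corollary 2.** Pass to a subsequence on which $\delta_n\to\delta\in[-\infty,\infty]$. By Theorem 2(ii), the $K$ independent replicates of $\sqrt N\,v^\top\bar\Delta/\sqrt{v^\top Vv}$ have the form
$$\xi_{n,i}-\delta_n/\sqrt K+o_{\mathbb P}(1+|\delta_n|),\qquad\xi_{n,i}\Rightarrow\mathcal N(0,1).$$
If $\delta$ is finite, the continuous mapping theorem gives the claim. If $\delta$ is infinite, the replicates divided by $\delta_n$ all converge to $-1/\sqrt K$. Both probabilities in the statement then tend to zero. ∎

**Theorem 6.** The choice of $T_n$ ensures (2) eventually, and $N/n\to1$. If $\sqrt n\gamma_nb_n$ is bounded, dominated convergence gives
$$\sqrt n\,\Psi(\gamma_n)\le\sqrt n\gamma_nb_n\,\mathbb E\big[|x|^2\min(1,|x|/b_n)\big]\to0$$
for every design. Theorem 2(i) then gives (3).

Otherwise, $\min(\sqrt n\gamma_nb_n,\sqrt{n\gamma_n})$ is unbounded. Choose $n_i$, $i\ge1$, at which it exceeds $4^i$, with $\gamma_{n_i}\le1/2$ strictly decreasing. Put mass $2^{-i}\gamma_{n_i}$ at $\gamma_{n_i}^{-1/2}e_1$, and divide the remaining mass equally among $e_1,\dots,e_d$. This design has $\mathbb E|x|^2\le2$ and $\Psi_1\ge\Psi/d$. At $n=n_i$,
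$$\sqrt n\,\Psi(\gamma_n)\ge\sqrt n\,2^{-i}\gamma_n\min(b_n,\gamma_n^{-1/2})\ge2^i .$$
Under the error law $\mathcal E_1$, Theorem 2(ii), Proposition 1(i) and (13) show that (3) fails. ∎
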